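# The Splitting Condition Is the Exact Threshold for Estimating Principal Subspaces of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation, in operator norm, of a principal subspace of a covariance matrix from complex observations whose number is proportional to their dimension. The subspace may have any dimension, and the spectrum is arbitrary apart from fixed bounds and a gap. We show that the eigenvalue splitting condition of G-estimation is the information-theoretic threshold of this problem. When the condition holds, the largest angle between the sample subspace and the true one stays away from π/2, and for Gaussian data no estimator achieves an asymptotically smaller angle. When it strictly fails, every estimator based on Gaussian data asymptotically misses a direction of the subspace, even if all the true eigenvalues are known. For two distinct eigenvalues with proportional multiplicities, the optimal angle is computed explicitly.

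**Index Terms**—Eigenvalue splitting, G-estimation, minimax estimation, principal angles, random matrix theory, sample covariance matrix.

## I. INTRODUCTION

Principal component analysis, factor models and subspace methods in array processing all begin by estimating the span of the leading eigenvectors of a covariance matrix. The data are then projected onto the estimate. It is therefore important to know how many samples are needed before this projection retains every direction of the true subspace.

Let $y(1),\dots,y(N)\in\mathbb C^M$ be independent and identically distributed (i.i.d.) centered observations. Their covariance matrix $R$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_M$, and $P$ denotes the orthogonal projector onto its $K$ leading eigenvectors. The sample covariance matrix $\hat R=N^{-1}\sum_n y(n)y(n)^H$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ and leading rank-$K$ projector $\hat P$. For an orthogonal projector $Q$ of rank $K$, the largest principal angle $\theta(Q,P)\in[0,\pi/2]$ is given by
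$$\sin\theta(Q,P)=\|Q-P\|.$$
Equivalently, $\cos\theta(Q,P)$ is the minimum of $\|Qv\|$ over unit vectors $v$ in the true subspace.

*Problem statement:* As $M,N\to\infty$ at the same rate, with $1\le K<M$ arbitrary, decide when some estimator keeps $\theta(Q,P)$ away from $\pi/2$, and find the best estimator.

Mestre [1] posed the problem of estimating eigenprojections in this regime and solved it for bilinear forms $s_1^HPs_2$. His estimators require the sample eigenvalues to split into clusters. At the gap that defines $P$, this means that $N/N_*$ stays above one, where
$$N_*=\min_{\gamma_{K+1}<w<\gamma_K}\ \sum_{k=1}^M\Big(\frac{\gamma_k}{\gamma_k-w}\Big)^2. \tag{1}$$
This condition may look like a limitation of the method. The simulations in [1] remain good without it, and finitely many distinct eigenvalues can be estimated consistently when it fails [2].

For fixed $K$, the phase transition of the sample eigenvectors was found in [3], [4]. Perturbations of rank $o(M)$ are treated in [5], and the principal angles of a bounded leading block under small effective rank in [6]. Less is known when $K$ is proportional to $M$. The Davis–Kahan theorem [7] needs $\|\hat R-R\|$ to be small compared with the gap, and minimax results such as [8] determine rates up to constants. The overlap formulas of [9], [10] give the average of the squared cosines, but not the smallest one. Singular values of overlap matrices were studied for small perturbations in [11].

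We prove that (1) is the exact sample-size threshold for every $K$, and that above it the sample projector is minimax with the exact constant. The proof of the lower bound connects the eigenvector problem to the bias of the sample eigenvalues. If any estimator of $P$ succeeds, then Lawley's large-sample formula [12] for the bias of $\hat\lambda_1+\dots+\hat\lambda_K$ must be asymptotically exact. We show that the formula fails when the clusters merge.

Section II collects the assumptions and known facts, and Section III states the results. Sections IV and V prove the two general theorems, with technical steps deferred to the appendices. Section VI evaluates an example, and Section VII concludes.

## II. PRELIMINARIES

We use the following assumptions.

**(A1)** For a fixed $\delta>0$, all $\gamma_k$ lie in $[\delta,1/\delta]$, and $\gamma_K-\gamma_{K+1}\ge\delta$.

**(A2)** $c_M=M/N\to c\in(0,\infty)$ and $\hat R=R^{1/2}UU^HR^{1/2}$. The entries of the $M\times N$ matrix $\sqrt N U$ are i.i.d. with a fixed law. Their real and imaginary parts are i.i.d. with mean zero, variance $1/2$ and finite fourth moment.

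**(A3)** The entries of $U$ are Gaussian.

Define
$$\Phi_M(w)=w\Big(1+\frac1N\sum_k\frac{\gamma_k}{w-\gamma_k}\Big),\qquad \Psi_M(w)=\frac1N\sum_k\frac{\gamma_k^2}{|w-\gamma_k|^2},$$
and let $\kappa_M=N_*/N$, the minimum of $\Psi_M$ over the gap. For complex $w$ and real $\sigma>0$ outside the spectrum, direct calculation gives
$$\operatorname{Im}\Phi_M(w)=(1-\Psi_M(w))\operatorname{Im}w,\qquad \Phi_M(\sigma)/\sigma\ge\Phi_M'(\sigma)=1-\Psi_M(\sigma). \tag{2}$$

It suffices to prove our results along a further subsequence of any given subsequence. We therefore assume that the empirical distribution of the $\gamma_k$ converges to a law $H$, and that
$$\gamma_K\to\gamma_+,\qquad \gamma_{K+1}\to\gamma_-,\qquad K/M\to\alpha.$$
The functions $\Phi,\Psi$ are obtained by replacing $N^{-1}\sum_k$ with $c\int dH$, and they also satisfy (2). Let $\mathcal I$ be the component of $(0,\infty)\setminus\operatorname{supp}H$ that contains $(\gamma_-,\gamma_+)$. It can be larger than this interval, because eigenvalues of total multiplicity $o(M)$ do not contribute to $H$.

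*Proposition 1:* Under (A1) and (A2), the following hold.

1. The empirical distribution of the $\hat\lambda_k$ converges in probability to a law $q$. It has a continuous density on $(0,\infty)$, and $q((0,\infty))=\min(1,1/c)$. For $z\in\mathbb C^+$, the equation $\Phi(w)=z$ has a unique solution $\omega(z)\in\mathbb C^+$, and
$$\frac1{\omega(z)}=\frac{1-c}{z}+c\int\frac{dq(x)}{z-x}. \tag{3}$$
The function $\omega$ extends continuously, without vanishing, to real $t>0$. If $\Phi(w)=t$ has a solution in $\mathbb C^+$, that solution is $\omega(t)$.
2. If $e$ is a unit eigenvector of $R$ whose eigenvalue tends to $\gamma$, then $z\,e^H(\hat R-z)^{-1}e\to\omega(z)/(\gamma-\omega(z))$ in probability, for $z\in\mathbb C^+$.
3. If $\Psi<1$ on an interval $[\sigma_1,\sigma_2]\subset(\gamma_-,\gamma_+)$, then $\hat\lambda_{K+1}<\Phi(\sigma_1)<\Phi(\sigma_2)<\hat\lambda_K$ with probability tending to one.

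*Proof:* See [13], [14] for the first part and [15] for the third. The second part is used only under (A3), where it is contained in [1, Theorem 1]. ∎

*Remark 1 (contours):* Suppose that $\sigma\in\mathcal I$ and $\Psi(\sigma)<1$. Let $\mathcal C_\sigma$ be the positively oriented circle with diameter $[\sigma,\sigma']$, where $\sigma'$ is a large constant. On this circle $|w-\gamma|^2$ is affine in $\operatorname{Re}w$. Thus $\Psi$ is convex in $\operatorname{Re}w$, and $\Psi\le\Psi(\sigma)$ on $\mathcal C_\sigma$. By (2), $\Phi(\sigma)>0$, the curve $\Phi(\mathcal C_\sigma)$ winds once around each point of $(\Phi(\sigma),\Phi(\sigma'))$, and $\omega(\Phi(w))=w$ on $\mathcal C_\sigma$. Also, $\Phi(\sigma')>\sigma'$. The same argument applies to $\Phi_M$ and $\Psi_M$.

## III. MAIN RESULTS

The first result shows that splitting is sufficient.

*Theorem 1:* Assume (A1), (A2) and $\bar\kappa=\limsup\kappa_M<1$. There is $\varepsilon>0$, depending only on $\delta,c,\bar\kappa$, such that
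$$\Pr\{\|\hat P-P\|\le1-\varepsilon\}\to1.$$

For the converse, write $R=V\Gamma V^H$ with $\Gamma=\operatorname{diag}(\gamma_k)$ and $V$ unitary. An *estimator* is an orthogonal projector $Q$ of rank $K$ computed from the observations. It may be randomized and may use $\Gamma$. Projectors of any other rank are at distance one from $P$.

*Theorem 2:* Assume (A1)–(A3), let $V$ be Haar distributed, and let $Q$ be any sequence of estimators.

(a) If $\limsup\kappa_M<1$, then for every $\varepsilon>0$,
$$\Pr\{\|Q-P\|\le\|\hat P-P\|-\varepsilon\}\to0.$$

(b) If $\liminf\kappa_M>1$, then $\|Q-P\|\to1$ in probability.

Consequently, in both cases,
$$\inf_Q\sup_V\mathbb E\|Q-P\|=\sup_V\mathbb E\|\hat P-P\|+o(1). \tag{4}$$

Thus, although the sample projector can be corrected to give consistent estimates of bilinear forms [1], no correction improves it as an estimate of the subspace. When there are two distinct eigenvalues, the common value in (4) is explicit.

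*Theorem 3:* Assume (A2) and (A3). Let $R$ have two fixed eigenvalues $\gamma_+>\gamma_->0$, with multiplicities $K$ and $M-K$. Suppose that $K/N\to c_+>0$ and $(M-K)/N\to c_->0$. If
$$\lim\kappa_M=\frac{\big[(c_+\gamma_+^2)^{1/3}+(c_-\gamma_-^2)^{1/3}\big]^3}{(\gamma_+-\gamma_-)^2}<1,$$
then, in probability,
$$\cos^2\theta(\hat P,P)\to\max\left\{\frac{w_-^{-1}-w_+^{-1}}{\gamma_-^{-1}-\gamma_+^{-1}}:\ \gamma_-<w_-<w_+<\gamma_+,\ \ \Phi(w_-)=\Phi(w_+)\right\}. \tag{5}$$

*Proof:* See Appendix V.

*Remark 2:* Take $\gamma_-=1$ and $\gamma_+=\gamma$, and let $c_+\to0$. The maximizing pair tends to $w_+=\gamma$, $w_-=1+c/(\gamma-1)$. Formula (5) then reduces to Paul's overlap $[1-c/(\gamma-1)^2]/[1+c/(\gamma-1)]$ from [3].

## IV. PROOF OF THEOREM 1

We replace $\hat R$ by a free model and apply a Wiener–Hopf argument on the contour of Remark 1. Factorizations on Fock space were used for norm computations in [16]. The connection between factorization and complementary subspaces is classical [17]. In this section, constants $C$ depend only on $\delta,c,\bar\kappa$.

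The function $\Psi_M$ is convex on the gap and bounded by $C$ on its middle third. Contract that third toward the minimizer by a small fixed factor. After passing to a subsequence, this gives an interval $[\sigma_1,\sigma_2]\subset(\gamma_-,\gamma_+)$ of length at least $1/C$ on which
$$\Psi_M\le\kappa:=(1+\bar\kappa)/2$$
for large $M$. Let $\sigma$ be its midpoint and put $\mathcal C=\mathcal C_\sigma$.

Let $\mathbf 1=M^{-1/2}(1,\dots,1)^T$. On the Fock space $\bigoplus_{n\ge1}(\mathbb C^M)^{\otimes n}$, let $r$ act as $\Gamma$ on the first tensor factor, and let $\ell v=\mathbf 1\otimes v$. Then $\ell^*\phi(r)\ell=M^{-1}\operatorname{tr}\phi(\Gamma)$ for every function $\phi$. Put
$$Y=r^{1/2}(1+\sqrt{c_M}\,\ell),\qquad x=YY^*,\qquad p=1_{(\sigma,\infty)}(r).$$

*Proposition 2:* For every noncommutative polynomial $\pi$, we have $\|\pi(\hat R,P)\|\le\|\pi(x,p)\|+o_P(1)$.

*Proof:* By [18, Theorem 1.1], the norm of a polynomial in a Wigner matrix and bounded deterministic matrices asymptotically does not exceed the norm obtained by replacing the Wigner matrix with a free semicircular element. Apply this to a Wigner matrix of size $M+N$ with off-diagonal block $\sqrt NU$. In the resulting model, $UU^H$ becomes a Marchenko–Pastur element of ratio $c_M$, free from $R$.

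In the vector state of $\mathbf 1$, the pair $(1+\sqrt{c_M}\ell)(1+\sqrt{c_M}\ell)^*$, $r$ has this same joint distribution; see [19] for these standard constructions. Norms in the Fock representation dominate those in the GNS representation of that state. ∎

The main step is the following deterministic bound.

*Proposition 3:* If $u$ belongs to the spectral subspace of $x$ for a compact interval $\mathcal J\subset(\Phi_M(\sigma),\Phi_M(\sigma'))$, then $\|u\|\le C\|pu\|$.

*Proof:* Put $L=\sqrt{c_M}\,r\ell$ and $g(w)=(r-w)^{-1}$. The formula for $\ell^*\phi(r)\ell$ gives
$$Y^*Y-\Phi_M(w)=(r+L^*-w)(1+g(w)L) \tag{6}$$
and $\|gL\|^2=\|L^*g\|^2=\Psi_M(w)$. On $\mathcal C$, these squared norms are at most $\kappa$, and $\|g\|\le C$.

Let $\lambda\in\mathcal J$. By Remark 1, the rational function $\Phi_M-\lambda$ has one more zero than poles inside $\mathcal C$. Taking products over these poles $\gamma$ and zeros $w_j$, define
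$$\varphi_\lambda(w)=\frac{\prod_\gamma(1-w/\gamma)}{\prod_j(1-w/w_j)}.$$
This function is continuous in $\lambda$. It is holomorphic on and outside $\mathcal C$, vanishes at infinity, and equals one at the exterior point $w=0$. Moreover, $(\lambda-\Phi_M)\varphi_\lambda$ is holomorphic inside $\mathcal C$.

Since $\mathcal J\subset(0,\infty)$, we can write $u=Yv$ with $v$ in the spectral subspace of $Y^*Y$ for $\mathcal J$. Using functional calculus in $\lambda$, set
$$F(w)=\varphi_{Y^*Y}(w)v,\qquad A=(1+gL)F,\qquad B=[A/w]_-.$$
Here $[\,\cdot\,]_-$ keeps the negative powers of the Laurent series on $\mathcal C$. It is an orthogonal projection for the root-mean-square norm $\|\cdot\|_2$ on that circle.

By (6), $(r+L^*-w)A/w$ is holomorphic inside $\mathcal C$. Hence so is $(r+L^*-w)B$. The latter function is also holomorphic outside $\mathcal C$ and bounded at infinity, so it is constant:
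$$(r+L^*-w)B(w)=\beta,\qquad \beta=-\frac1{2\pi i}\oint_{\mathcal C}\frac{A(w)}w\,dw.$$
The function $pA$ is holomorphic outside $\mathcal C$ and vanishes at infinity. Therefore
$$p\beta=pA(0)=r^{-1/2}pu.$$

Applying $[\,\cdot\,]_-$ to $B=g\beta-gL^*B$ gives
$$B=gp\beta-[gL^*B]_-. \tag{7}$$
Multiplication by $L^*$ yields $\|L^*B\|_2\le\sqrt\kappa\,(\|p\beta\|+\|L^*B\|_2)$. Returning to (7), we obtain $\|B\|_2\le C\|pu\|$.

Finally, $[wB]_-=[A]_-=F+[gLF]_-$, so $(1-\sqrt\kappa)\|F\|_2\le\sigma'\|B\|_2$. Cauchy's formula gives $\|v\|=\|F(0)\|\le C\|F\|_2$. Since $u=Yv$, the claim follows. ∎

To finish the proof of Theorem 1, choose a continuous $\phi:\mathbb R\to[0,1]$ that vanishes on a neighborhood of $(-\infty,\Phi(\sigma)]$ and equals one on $[\Phi(\sigma_2),\infty)$. By Proposition 1, $\hat P=\phi(\hat R)$ with probability tending to one. We may take $\sigma'>\|x\|$, so Proposition 3 gives $\|(1-p)\phi(x)\|^2\le1-C^{-2}$. Polynomial approximation and Proposition 2 now give
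$$\|\hat P-P\|^2=\|(I-P)\hat P\|^2\le1-C^{-2}+o_P(1).$$
The equality holds because the two projectors have the same rank. ∎

## V. PROOF OF THEOREM 2

We express all matrices in the true eigenbasis. The sample covariance becomes $X=V^H\hat RV$, which has the form $\Gamma^{1/2}UU^H\Gamma^{1/2}$ with a Gaussian $U$. We keep the names $Q$, $\hat P$ and $P=\operatorname{diag}(I_K,0)$. Block subscripts 1 and 2 refer to the first $K$ and last $M-K$ coordinates, so that $\cos^2\theta(Q,P)=\lambda_{\min}(Q_{11})$.

Put $S=\sum_{k\le K}\hat\lambda_k$ and $\zeta=S-\operatorname{tr}X_{11}$. Then $\mathbb E\zeta$ is the bias of $S$ as an estimator of $\sum_{k\le K}\gamma_k$. Lawley's approximation $\mathcal L$ to this bias, and its error $\Delta$, are
$$\mathcal L=\sum_{i\le K<j}\tau_{ij},\qquad \tau_{ij}=\frac{\gamma_i\gamma_j}{N(\gamma_i-\gamma_j)},\qquad \Delta=\mathcal L-\mathbb E\zeta.$$

Fix $0<a<b<b'<1$. Choose a real $h\in C_c^\infty(\mathbb R)$ with $h(s)=\log s$ on $[b,1]$ and $h(s)\ge\log\max(s,a)$ on $[0,1]$. Constants may now depend on these choices, but not on the estimator. Define
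$$Q(t)=e^{-itX}Qe^{itX},\qquad u(t)=\tfrac12\operatorname{tr}h(Q_{11}(t)),\qquad W=\operatorname{tr}[X_{12}Q_{21}h'(Q_{11})],$$
$$\mathcal D=\frac1\pi\int_0^\infty\frac{u(t)+u(-t)-2u(0)}{t^2}\,dt,\qquad J=\zeta-\operatorname{Re}W+\mathcal D.$$
The first lemma is deterministic. It shows that $\hat P$ is nearly as good as $Q$ whenever $J$ is small and the sample spectrum has a gap.

*Lemma 1:* If $Q_{11}\ge bI$, then $J\ge0$ and, for every $y>0$,
$$\cos\theta(\hat P,P)\ge\sqrt a\,(1-yJ)-e^{-y(\hat\lambda_K-\hat\lambda_{K+1})}. \tag{8}$$

*Proof:* See Appendix I.

With the observations and the estimate held fixed in the original basis, all these quantities are functions of $V$. For a Lipschitz function $\mathcal F$ of $V$, which may also depend on the fixed quantities, let $|\nabla\mathcal F|$ be the norm of its differential for the Frobenius metric.

*Lemma 2:* There is a real random variable $\Xi$, equal to $\mathcal L$ when $Q_{11}\ge bI$, such that $T=W-\Xi$ satisfies
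$$\mathbb E|T|^2\le C,\qquad |\mathbb E[T\mathcal F]|\le CM^{-1/2}\,\mathbb E|\nabla\mathcal F|. \tag{9}$$
Moreover, $\Delta\ge0$ for all $M,N$ and all positive definite $\Gamma$ with $\gamma_K>\gamma_{K+1}$.

*Proof:* See Appendix II.

Let $\chi\in[0,1]$ be a fixed Lipschitz function of $\lambda_{\min}(Q_{11})$ that equals zero below $b$ and one above $b'$. Then $|\nabla\chi|\le C$, so $\mathbb E[\chi T]\to0$.

For each $t$, the matrix $Q(t)$ also represents an estimator. Denote its variables in Lemma 2 by $W(t)$ and $T(t)$. Differentiation gives $u'(t)=\operatorname{Im}W(t)=\operatorname{Im}T(t)$. Hence $m(t)=\mathbb E[\chi u(t)]$ satisfies $|m'|\le CM^{-1/2}$ uniformly in $t$. We also have the crude bounds $|m|+|m''|\le CM$. Therefore
$$|\mathbb E[\chi\mathcal D]|\le C\int_0^\infty\min(Mt^2,M^{-1/2}t,M)\,\frac{dt}{t^2}=O(M^{-1/2}\log M).$$
On $\{\chi>0\}$ we have $J=\zeta-\mathcal L-\operatorname{Re}T+\mathcal D$. This proves the basic inequality
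$$0\le\mathbb E[\chi J]=-\Delta\,\mathbb E\chi+\operatorname{Cov}(\chi,\zeta)+o(1). \tag{10}$$
Two further lemmas control its right-hand side.

*Lemma 3:* We have $\operatorname{Var}\zeta\le C$. If $\Psi(\sigma)<1$ for some $\sigma\in\mathcal I$, then $\operatorname{Cov}(\chi,\zeta)\to0$.

*Proof:* See Appendix III.

*Lemma 4:* Let $\psi=\inf_{(\gamma_-,\gamma_+)}\Psi$ and $\psi_0=\inf_{\mathcal I}\Psi$.

(i) If $\psi_0<1<\psi$, then $\liminf\Delta>0$.

(ii) If $\psi_0>1$ and $0<\alpha<\min(1,1/c)$, there is $c'<c$ such that $\Delta\to\infty$ for sample sizes with $M/N\to c'$.

*Proof:* See Appendix IV.

*Proof of (a).* As in Section IV, $\Psi<1$ on a subinterval of the gap. Lemmas 2 and 3 and (10) give $\chi J\to0$ in probability. By Proposition 1, $\hat\lambda_K-\hat\lambda_{K+1}$ is bounded below by a positive constant with probability tending to one. Taking $y$ large in (8), we obtain, for every $\varepsilon>0$,
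$$\Pr\{\cos\theta(Q,P)\ge\sqrt{b'},\ \ \cos\theta(\hat P,P)\le\sqrt a-\varepsilon\}\to0.$$
Applying this to consecutive points $a<b'$ of a fine finite grid proves (a).

*Proof of (b).* Here $\psi\ge\liminf\kappa_M>1$. An estimator may discard observations, so it suffices to prove the claim for a smaller $c$. Both $\psi$ and $\psi_0$ are proportional to $c$.

If $\psi_0<\psi$, decrease $c$ if necessary so that $\psi_0<1<\psi$. Then (10) and Lemmas 3 and 4(i) give $\mathbb E\chi\to0$.

If $\psi_0=\psi$, then $0<\alpha<1$. Indeed, $\alpha=0$ would give $\psi_0=0$. If $\alpha=1$, then $\mathcal I$ extends to zero and $\Psi$ is strictly increasing on it, which also gives $\psi_0<\psi$. The eigenvalues above the gap contribute at least $c\alpha(1-\delta^2)^{-2}$ to $\psi$. Decreasing $c$ until $\psi$ is just above one therefore ensures $c\alpha<1$. At the ratio $c'$ of Lemma 4(ii), inequality (10) and $\operatorname{Var}\zeta\le C$ again give $\mathbb E\chi\to0$.

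Since $b'$ can be arbitrarily small, (b) follows.

Finally, the maximum risk dominates the Haar average. In case (a), the risk of $\hat P$ does not depend on $V$. In case (b), both sides of (4) tend to one. This proves (4). ∎

## VI. NUMERICAL EVALUATION

Take $\gamma_+=3$, $\gamma_-=1$ and $K=M/2$. Substitute $3/w_\mp=s\pm\eta$ in (5), where $\eta=\cos^2\theta$. The asymptotic sample size that is necessary and sufficient for a largest angle $\theta$ is then
$$\frac NM=\min_{1+\eta<s<3-\eta}\frac{s^2-\eta^2}{2}\left[\frac1{(3-s)^2-\eta^2}+\frac1{(s-1)^2-\eta^2}\right].$$
The table evaluates this formula; it is not a simulation.

| $\theta$ | 90° (threshold) | 60° | 45° | 30° | 15° |
|---|---|---|---|---|---|
| $N/M$ | 3.65 | 3.88 | 4.75 | 7.71 | 24.1 |

About six percent more samples than the threshold reduce the angle to 60°. This regime is out of reach of the Davis–Kahan bound. Even at $N=4.75M$, the leading block of $\hat R-R$ has limiting norm $3[(1+\sqrt{K/N})^2-1]\approx2.26$, which exceeds the whole gap.

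## VII. CONCLUSION

For complex Gaussian observations, the sample size at which the sample spectrum splits is also the sample size at which the corresponding principal subspace becomes recoverable in operator norm. This holds for every subspace dimension. Above the threshold, the sample projector is asymptotically minimax with the exact constant. We have not treated the critical case $\kappa_M\to1$, eigenspaces lying between two gaps, or real observations.

## APPENDIX I: PROOF OF LEMMA 1

Let $E=[I_K,0]^T$ and write $Q=FF^H$ with $F^HF=I_K$. Put $A(z)=E^He^{-izX}F$, so that $A(t)A(t)^H=Q_{11}(t)$ for real $t$.

The function $u$ is bounded and has bounded derivatives. Let $\mathcal O$ be a holomorphic function on $\mathbb C^+$ such that $\log|\mathcal O|$ is the Poisson extension of $u$. Consider
$$\Theta(z)=\frac{e^{izS}\det A(z)}{\mathcal O(z)},\qquad \Theta(z)e^{-izX}FA(z)^{-1},\qquad \Theta(z)e^{-iz\hat\lambda_K}A(z)^{-1}. \tag{11}$$
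By Cramer's rule and the Cauchy–Binet formula, every entry of these functions is $1/\mathcal O$ times a finite linear combination of exponentials $e^{iz\nu}$. All the frequencies satisfy $\nu\ge0$, because $S$ and $S-\hat\lambda_K$ are the largest sums of $K$ and $K-1$ eigenvalues. Thus all three functions are bounded and holomorphic on $\mathbb C^+$.

If $s_1\ge\dots\ge s_K$ are the singular values of $A(t)$, then $e^{u(t)}\ge s_1\cdots s_{K-1}\max(s_K,\sqrt a)$. The boundary norms in (11) are therefore at most $1$, $a^{-1/2}$ and $a^{-1/2}$. By the maximum principle, the same bounds hold on $\mathbb C^+$.

Since $Q_{11}\ge bI$, we have $u(0)=\log|\det A(0)|$ and $\operatorname{tr}[E^HXFA(0)^{-1}]=\operatorname{tr}X_{11}+W$. The normal derivative of $\log|\mathcal O|$ at the origin is $\mathcal D$. Hence $\rho(y)=|\Theta(iy)|$ satisfies
$$\log\rho(y)=-Jy+o(y),\qquad y\downarrow0.$$
As $\rho\le1$, it follows that $J\ge0$. For $0<y'<y$, the Schwarz–Pick lemma gives
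$$\frac{1-\rho(y)}{1+\rho(y)}\le\frac y{y'}\,\frac{1-\rho(y')}{1+\rho(y')}.$$
Letting $y'\downarrow0$, as in Julia's lemma, yields $\rho(y)\ge1-yJ$.

We may assume $\rho=\rho(y)>0$, since otherwise (8) is trivial. The matrix $G=e^{yX}FA(iy)^{-1}$ satisfies $G^HE=I_K$. The bounds on (11) give
$$\|G\|\le\frac1{\rho\sqrt a},\qquad \|(I-\hat P)G\|\le e^{y\hat\lambda_{K+1}}\|A(iy)^{-1}\|\le\frac{e^{-y(\hat\lambda_K-\hat\lambda_{K+1})}}{\rho\sqrt a}.$$
For every unit $v\in\mathbb C^K$,
$$1=\|G^HEv\|\le\|G\|\,\|\hat PEv\|+\|(I-\hat P)G\|.$$
This proves (8). ∎

## APPENDIX II: PROOF OF LEMMA 2

We integrate by parts on the unitary group, as in equivariant information inequalities [20]. Conditionally on the observations and the estimate, $V$ has density proportional to $\exp(-N\operatorname{tr}\Gamma^{-1}X)$ with respect to Haar measure.

For skew-Hermitian $B$, let $\partial_B$ denote differentiation along $Ve^{-sB}$, and extend it complex linearly in $B$. Then $\partial_BX=[B,X]$ and $\partial_BQ=[B,Q]$. Invariance of Haar measure gives
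$$\mathbb E[\partial_B\mathcal F]=N\,\mathbb E\big[\mathcal F\operatorname{tr}(\Gamma^{-1}[B,X])\big].$$
Write $\partial_{ij}$ for the choice $B=e_je_i^H$, where $i\le K<j$. In terms of matrix entries, the identity reads
$$\mathbb E[X_{ij}\mathcal F]=\tau_{ij}\,\mathbb E[\partial_{ij}\mathcal F]. \tag{12}$$

Put $Z=Q_{21}h'(Q_{11})$ and $\Xi=\sum_{i\le K<j}\tau_{ij}\partial_{ij}Z_{ji}$. Since $W=\sum X_{ij}Z_{ji}$, equation (12) gives
$$\mathbb E[T\mathcal F]=\sum_{i\le K<j}\tau_{ij}\,\mathbb E[Z_{ji}\,\partial_{ij}\mathcal F].$$
Now $\tau_{ij}\le C/M$, $\|Z\|_F\le C\sqrt M$ and $\sum|\partial_{ij}\mathcal F|^2\le2|\nabla\mathcal F|^2$. The second bound in (9) follows from the Cauchy–Schwarz inequality.

To compute $\Xi$, first replace $h'(Q_{11})$ by $G_z=(Q_{11}-z)^{-1}$. Differentiating the blocks gives
$$\partial_{ij}(Q_{21}G_z)_{ji}=(Q_{11}G_z)_{ii}-(Q_{22}-Q_{21}G_zQ_{12})_{jj}\,(G_z)_{ii}. \tag{13}$$
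If $Q_{11}\ge bI$, then $h'(s)$ and $1/s$ agree to first order on the spectrum of $Q_{11}$, so we may use (13) with $z=0$. The Schur complement vanishes because $Q$ has rank $K$. Thus (13) equals one, and $\Xi=\mathcal L$.

In general, the Helffer–Sjöstrand formula gives $h'(s)=\int(s-z)^{-1}\mu(dz)$. Here $\mu$ is a compactly supported complex measure, symmetric under conjugation, with $\int|\operatorname{Im}z|^{-3}|\mu|(dz)<\infty$. Replacing $z$ by $\bar z$ conjugates (13), so $\Xi$ is real.

Each of the three matrices whose diagonals appear on the right of (13) has operator norm at most $C|\operatorname{Im}z|^{-1}$. Its derivative in a unit direction has Frobenius norm at most $C|\operatorname{Im}z|^{-2}$. The array $(\tau_{ij})$ has bounded operator norm. It follows that $|\nabla\Xi|\le C\sqrt M$. Likewise, $|\nabla W|\le C\sqrt M\|X\|$. All moments of $\|X\|$ are bounded, so taking $\mathcal F=\bar T$ gives $\mathbb E|T|^2\le C$.

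For the last assertion, take $Q=\hat P$ and $z<0$. Then (13) is at most one, and (12) yields
$$\mathcal L\ge\mathbb E\operatorname{tr}[X_{12}\hat P_{21}G_z]=\mathbb E\operatorname{tr}[(X\hat P)_{11}G_z]-\mathbb E\operatorname{tr}[X_{11}\hat P_{11}G_z].$$
Both traces on the right lie in $[0,\operatorname{tr}X]$. The block $\hat P_{11}$ is almost surely invertible, because $V$ has a conditional density. As $z\uparrow0$, the two traces therefore converge to $S$ and $\operatorname{tr}X_{11}$. Dominated convergence gives $\mathcal L\ge\mathbb E\zeta$. ∎

## APPENDIX III: PROOF OF LEMMA 3

Almost everywhere, the gradient of $\zeta$ with respect to $U$ is $2\Gamma^{1/2}(\hat P-P)\Gamma^{1/2}U$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\zeta\le CN^{-1}\,\mathbb E\big[\|U\|^2\|\hat P-P\|_F^2\big]\le C. \tag{14}$$

Suppose that $\Psi(\sigma)<1$ with $\sigma\in\mathcal I$. Delete the $o(M)$ coordinates whose eigenvalues lie in a fixed compact neighborhood of $\sigma$ within $\mathcal I$. Let $X'$ be the remaining principal submatrix of $X$. Let $P'$ project onto the remaining coordinates with eigenvalues above $\sigma$, and let $K'$ be its rank. Define $\hat P'$ and $\zeta'$ accordingly. Padding with zeros, we have $K'-K=o(M)$ and $\|P-P'\|_F^2=o(M)$.

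If one of the two remaining groups is empty, then $\min(K,M-K)=o(M)$, and (14) already gives $\operatorname{Var}\zeta\to0$. Otherwise the reduced model satisfies the hypotheses of Theorem 1. Thus $\hat P'_{11}\ge b''I$ with probability tending to one, for some fixed $b''>0$.

Repeat Appendix II for $(X',\hat P')$ with threshold $b''$, using only matrices $B$ supported on the remaining coordinates. This is legitimate because $X'$ and $\hat P'$ transform by conjugation on each coset of the corresponding unitary subgroup. We obtain a variable $T'$ with
$$\mathbb ET'=0,\qquad \mathbb E|T'|^2\le C,\qquad \mathbb E[\chi T']\to0.$$
When $\hat P'_{11}\ge b''I$, the corresponding variable $W'$ equals $\zeta'$, so $\zeta'-T'$ equals the deterministic number $\mathcal L'$. This event has probability tending to one, and $\zeta'-T'$ has bounded variance. By the Cauchy–Schwarz inequality, $\mathbb E|\zeta'-T'-\mathcal L'|\to0$. Hence $\operatorname{Cov}(\chi,\zeta')\to0$.

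It remains to compare $\zeta$ with $\zeta'$. By Proposition 1, with probability tending to one the gap of $X'$ at index $K'$ has length at least a constant $d>0$. If $t$ is its midpoint, then
$$\tfrac d2\|\hat P'-\hat P\|_F^2\le\operatorname{tr}[(X'-t)(\hat P'-\hat P)]=\operatorname{tr}[(X-t)(\hat P'-\hat P)]+o_P(M)\le o_P(M).$$
The equality uses $\|X-X'\|_F^2=o_P(M)$. The last step uses Ky Fan's maximum principle and $K'-K=o(M)$. As in (14),
$$\operatorname{Var}(\zeta-\zeta')\le CN^{-1}\,\mathbb E\big[\|U\|^2\|\hat P-\hat P'-P+P'\|_F^2\big]\to0.$$
This completes the proof. ∎

## APPENDIX IV: PROOF OF LEMMA 4

Integrating (3) gives
$$(1-c)\log z+c\int\log(z-x)\,dq(x)=(1-c)\log\omega+c\int\log(\omega-\gamma)\,dH(\gamma)+\frac z\omega-1.$$
To check this, note that the right side is stationary in $\omega$ when $\Phi(\omega)=z$. Both sides therefore have derivative $1/\omega$, and their difference vanishes at infinity.

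Suppose that $t>0$ and that $\sigma=\omega(t)$ is real. By (2) and Fatou's lemma, $\Psi(\sigma)\le1$, so $H\{\sigma\}=0$. Taking imaginary parts as $z\to t$ gives
$$q((t,\infty))=\begin{cases}H((\sigma,\infty)),&\sigma>0,\\ 1/c,&\sigma<0.\end{cases} \tag{15}$$

*Proof of (i).* Choose $\sigma\in\mathcal I$ with $\Psi(\sigma)<1$. Either $\sigma>\gamma_+$, in which case we set $(k,\gamma)=(K,\gamma_+)$, or $\sigma<\gamma_-$, in which case we set $(k,\gamma)=(K+1,\gamma_-)$. In both cases $\gamma\in\mathcal I$ and $\Psi(\gamma)>1$. Write $\Psi=\Psi_++\Psi_-$ for the contributions of $H$ above and below $\mathcal I$.

Let $\mathcal B=\sum_{i\le K}\gamma_i+\mathcal L$, so that $\Delta=\mathcal B-\mathbb ES$. Multiply the $k$th coordinate of each observation by $1+s$. This replaces $\gamma_k$ by $(1+s)^2\gamma_k$ and preserves the gap for $|s|$ below a fixed constant. By Ky Fan's principle, the new value of $S$ is at least $S+2s(X\hat P)_{kk}$. The new value of $\Delta$ is nonnegative by Lemma 2. Hence
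$$0\le\Delta+2s\gamma_k\Big[\frac{\partial\mathcal B}{\partial\gamma_k}-\frac{\mathbb E(X\hat P)_{kk}}{\gamma_k}\Big]+Cs^2. \tag{16}$$
It suffices to show that the bracket has a nonzero limit. Direct differentiation shows that $\partial\mathcal B/\partial\gamma_k$ tends to $1-\Psi_-(\gamma)$ if $k=K$, and to $\Psi_+(\gamma)$ if $k=K+1$.

Let $\hat e_l$ be the eigenvectors of $X$. By Proposition 1, the measure $\gamma_k^{-1}\sum_l\hat\lambda_l|\hat e_l(k)|^2\delta_{\hat\lambda_l}$ converges in probability to a law $\nu$ with Stieltjes transform $1/(\gamma-\omega(z))$. This transform is bounded on $\mathbb C^+$, because $\Psi(\omega(z))<1$ whereas $\Psi>1$ near $\gamma$. Thus $\nu$ has the bounded density $\operatorname{Im}\omega/(\pi|\gamma-\omega|^2)$. In particular, it has no atoms and is absolutely continuous with respect to $q$.

Put $t=\Phi(\sigma)$. By (15), $q((t,\infty))=\alpha$. The interval of upper $\alpha$-quantiles of $q$ therefore contains $t$, and it is $\nu$-null. Consequently
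$$\frac{(X\hat P)_{kk}}{\gamma_k}\to\nu((t,\infty))=\frac1{2\pi i}\oint_{\mathcal C_\sigma}\frac{\Phi'(w)}{w-\gamma}\,dw=\begin{cases}\Psi_+(\gamma),&k=K,\\ 1-\Psi_-(\gamma),&k=K+1.\end{cases}$$
We used Remark 1 and $\Phi'(w)=1-c\int x^2(w-x)^{-2}dH(x)$. The convergence also holds in mean, since $0\le(X\hat P)_{kk}\le X_{kk}$. The bracket in (16) thus tends to $\pm(1-\Psi(\gamma))\ne0$. A small fixed $s$ of the appropriate sign proves (i).

*Proof of (ii).* There is $t>0$ with $q((t,\infty))=\alpha$. If $\sigma=\omega(t)$ were real, (15) would place it in the closure of $\mathcal I$, with $\Psi(\sigma)\le1$. Approaching $\sigma$ from within $\mathcal I$ would give $\psi_0\le1$. Hence $\omega(t)\in\mathbb C^+$. At this point $\operatorname{Re}\Phi'>1-\Psi=0$, so $\omega$ is locally a smooth function of $t$ and $c$.

Now let $n=1/c$ vary, and rescale the sample eigenvalues by $n$. Define
$$f(t,n)=\int(nx-t)_+\,dq(x),\qquad \phi(w)=n\Phi(w)=nw+w\int\frac{\gamma\,dH(\gamma)}{w-\gamma}.$$
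The variational formula for a sum of largest eigenvalues gives
$$s(n):=\lim\frac{N\,\mathbb ES}{M^2}=\min_t\,[\alpha t+f(t,n)].$$
Near the minimizer, let $\omega\in\mathbb C^+$ solve $\phi(\omega)=t$. By (3), the rescaled density at $t$ is $\pi^{-1}\operatorname{Im}(-1/\omega)$. Deforming the integral for $f$ into $\mathbb C^+$ and integrating by parts gives
$$f(t,n)=\frac1{2\pi}\operatorname{Im}\int_{w_0}^{\omega}\frac{(\phi(w)-t)^2}{w^2}\,dw,$$
where $w_0$ is a large real number and the path lies in $\mathbb C^+$. The integrand vanishes to second order at $\omega$. With $\vartheta=\arg\omega\in(0,\pi)$, we therefore have
$$f_{tt}=\frac{\sin\vartheta}{\pi|\omega|},\qquad f_{tn}=-\frac\vartheta\pi,\qquad f_{nn}=\frac{|\omega|\sin\vartheta}\pi.$$
It follows that
$$s''(n)=f_{nn}-\frac{f_{tn}^2}{f_{tt}}=\frac{|\omega|(\sin^2\vartheta-\vartheta^2)}{\pi\sin\vartheta}<0.$$
On the other hand, $\lim N\mathcal B/M^2$ is affine in $n$. Thus $\lim N\Delta/M^2$ is strictly convex near the given $n$, and it is nonnegative by Lemma 2. It must be positive at some $n'>n$, which proves (ii). ∎

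## APPENDIX V: PROOF OF THEOREM 3

The law of $\theta(\hat P,P)$ does not depend on $V$, so we may take $V$ Haar distributed. This time we work in the sample eigenbasis. Put $d=\gamma_-^{-1}-\gamma_+^{-1}$. Given the data, $P$ has density proportional to $\exp(Nd\operatorname{tr}\hat RP)$ with respect to the invariant measure on the Grassmannian.

The range of $P$ is almost surely the graph of an $(M-K)\times K$ matrix $G$ over the range of $\hat P$. Set $Z=G(I+G^HG)^{-1/2}$. The diagonal blocks of $P$ are then $I-Z^HZ$ and $ZZ^H$, and $\|Z\|=\sin\theta(\hat P,P)$.

Under the invariant measure, $Z$ is bi-unitarily invariant. Its squared singular values have the Jacobi density on $[0,1]^{\min(K,M-K)}$, proportional to $\prod_is_i^{|M-2K|}\prod_{i<j}(s_i-s_j)^2$. Lebesgue measure induces the same density, so $Z$ is uniform on $\{\|Z\|<1\}$. Moreover,
$$\operatorname{tr}\hat RP=\sum_{i\le K}\hat\lambda_i-\sum_{i\le K<j}(\hat\lambda_i-\hat\lambda_j)|Z_{ji}|^2.$$
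Given the data, $Z$ is therefore distributed as a matrix $\tilde Z$ conditioned on $\|\tilde Z\|<1$, where $\tilde Z$ has independent complex Gaussian entries of variances $[Nd(\hat\lambda_i-\hat\lambda_j)]^{-1}$. For $K=1$, this is Kent's description of the complex Bingham law [21].

We use two known results. First, consider an $m\times n$ matrix of independent centered complex Gaussians with variances $(a_i+b_j)^{-1}$. Its squared norm has the law of the last-passage time through independent exponential weights of rates $a_i+b_j$ [22], [23]. Second, if $\min a_i+\min b_j$ is bounded away from zero, then as $m,n\to\infty$ this time equals
$$\inf_{-\min a_i<z<\min b_j}\Big\{\sum_i\frac1{a_i+z}+\sum_j\frac1{b_j-z}\Big\}+o_P(m+n)$$
by [24, Theorem 3.2].

Let $(t_-,t_+)$ be the gap of $q$ between the two clusters. By Proposition 1, $\hat\lambda_K\to t_+$ and $\hat\lambda_{K+1}\to t_-$. The two results above give
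$$\|\tilde Z\|^2\to\inf_{t_-<t<t_+}\frac cd\int\frac{dq(x)}{|x-t|}. \tag{17}$$
Here the infimum passes to the limit by locally uniform convergence inside the gap and Fatou's lemma at its endpoints.

For $t$ in this gap, the equation $\Phi(w)=t$ has three roots $w_-<\omega(t)<w_+$, all in $(\gamma_-,\gamma_+)$, and
$$\Phi(w)-t=\frac{(w-w_-)(w-\omega(t))(w-w_+)}{(w-\gamma_-)(w-\gamma_+)}.$$
Taking the logarithmic derivative at $w=0$, and using $\Phi'(0)=1-c$ and (3), gives
$$c\int\frac{dq(x)}{t-x}=\frac1{\gamma_-}+\frac1{\gamma_+}-\frac1{w_-}-\frac1{w_+}.$$
With $\sigma$ slightly larger than $\omega(t)$, Remark 1 and (3) give
$$c\int_{x>t}\frac{dq(x)}{x-t}=\frac1{2\pi i}\oint_{\mathcal C_\sigma}\frac{\Phi'(w)}{\Phi(w)-t}\,\frac{dw}w=\frac1{w_+}-\frac1{\gamma_+}.$$
Adding twice this identity to the previous one shows that the function minimized in (17) is $1-(w_-^{-1}-w_+^{-1})/d$. The limit in (17) is thus less than one, so the conditioning on $\|\tilde Z\|<1$ has no asymptotic effect. This proves (5). ∎
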